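# The Exact Degree of Smoothness of Spike Times in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact gradient descent in spiking networks rests on the regularity of spike times as functions of the parameters. For quadratic integrate-and-fire neurons with exponential synaptic currents, one continuous derivative is known to exist. Here we prove that there are two, with a locally Lipschitz Hessian, in every recurrent network and at every coincidence of spikes, and that a third can fail to exist. This is one case of a formula for the exact degree of smoothness of one-dimensional integrate-and-fire models with temporally extended synapses. We also construct equally smooth pseudospikes for recurrent networks, and deduce that regularized gradient descent converges and almost surely avoids strict saddle points.

***Introduction.*** Spike-based learning differentiates the times of spikes with respect to the network parameters [1,2]. For leaky integrate-and-fire neurons these derivatives exist almost everywhere [2], but a spike can be created or destroyed in the middle of a trial, and the loss then jumps. For non-leaky neurons that fire once, Lipschitz bounds are known when the weights are positive or the set of causal inputs is fixed [3,4].

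Klos and Memmesheimer [5] discovered that the quadratic integrate-and-fire neuron (QIF) has no such disruptive spikes. They proved that, with exponentially decaying currents, its spikes enter and leave only at the trial end, and that their times are continuously differentiable ($C^1$) in the input weights and times. Their proof treats one neuron and the crossing of two events at a time. They also continued the dynamics past the trial end to obtain pseudospikes, which are piecewise differentiable in recurrent networks and $C^1$ in a feedforward variant. They expected several other neuron and synapse models to have continuous spike times as well. Subsequent work has applied QIFs with voltage jumps [6], explored their loss landscapes numerically [7] and automated event-based gradients for broad model classes [8,9]. To our knowledge, no result goes beyond the first derivative when spikes change order.

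This leaves a gap for optimization. Standard guarantees for gradient descent with a fixed step size need a Lipschitz gradient, and those for saddle avoidance need a continuous Hessian [10,11]. Newton-type methods are analyzed under a Lipschitz Hessian [12].

Here we determine exactly how smooth spike times are. We first characterize the models without disruptive spikes, and then compute their degree of smoothness. For the model of Ref. [5], all three of the above requirements turn out to hold. Proofs are in the Supplemental Material (SM).

***Neuron model.*** We consider finite networks of neurons with scalar states $x_i<\Theta$ that obey

$$\dot x_i=f(x_i)+\sum_c g_c(x_i)I_{ic}(t),\qquad I_{ic}(t)=J_{ic}(t)+\sum_{a:\,s_a\le t}w_aK_c(t-s_a).\tag{1}$$

A neuron spikes when it reaches the threshold $\Theta$ and is then reset to $R<\Theta$. The index $c$ labels finitely many synaptic channels, and $J_{ic}$ is an external drive. The last sum runs over the spikes $a$ that arrive at neuron $i$ through channel $c$, at times $s_a$ and with weights $w_a$.

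Arrivals come from finitely many external spikes at positive times and from finitely many connections. A connection with delay $d\ge0$ turns each presynaptic spike at time $t$ into an arrival at $t+d$. Loops, self-connections and zero delays are allowed. We assume:

- **(A1)** $f$ and the $g_c$ are $C^1$ on $\mathbb R$ with bounded derivatives, and no $g_c$ vanishes identically below $\Theta$.
- **(A2)** No state blocks firing: at each $x\le\Theta$, either $f(x)>0$ or some $g_c(x)\neq0$.
- **(A3)** The kernels are $C^\infty$ on $\mathbb R$, with $K_c(t)=t^{m_c-1}/(m_c-1)!+O(t^{m_c})$ for an integer $m_c\ge1$.

Thus $m=1$ for exponential synapses, and $m=2$ for alpha and double-exponential ones. Weights, delays, external spike times and initial states are $C^1$ functions of a parameter vector $p$ in an open set $P$. The drives are $C^1$ in $(t,p)$. We write $t_{i,n}(p)$ for the time of the $n$th spike of neuron $i$, and set it to $\infty$ if there is none.

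The QIF obeys $\dot V=V(V-1)+I$, with threshold $+\infty$ and reset $-\infty$. The phase coordinate $V=-\pi\cot(\pi x)$ [5,13] brings it into the form (1) with $R=0$, $\Theta=1$ and

$$f(x)=\cos^2(\pi x)+\tfrac1\pi\sin(\pi x)\cos(\pi x),\qquad g(x)=\tfrac1{\pi^2}\sin^2(\pi x).\tag{2}$$

***Non-disruptive spikes and their degree of smoothness.*** We call a model *non-disruptive* if $\min(t_{i,n},T)$ is continuous on $P$ for every network, every spike and every trial length $T$. Spikes then appear and vanish only at the trial end.

**Theorem 1.** *A model is non-disruptive if and only if $g_c(\Theta)=0$ for all $c$. In that case spikes never accumulate, and each $t_{i,n}$ is locally Lipschitz on the open set where it is finite.*

This confirms the expectation of Ref. [5] for the exponential integrate-and-fire neuron [14], for oscillators that ignore input at threshold, and for QIFs with conductance-based or continuously rising synapses (SM Sec. I A).

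To state the main result, let $q_c^\Theta$ and $q_c^R$ be the orders of the zeros of $g_c$ at $\Theta$ and at $R$. The order is $0$ where $g_c$ does not vanish and $\infty$ where all its derivatives do. Write $[A,B]=AB'-A'B$ for the Lie bracket. Call two channels *noncommuting* if $[g_c,g_{c'}]$ does not vanish identically below $\Theta$. A function is $C^{k,1}$ if it has $k$ continuous derivatives and the $k$th is locally Lipschitz.

**Theorem 2.** *Consider a non-disruptive model in which $f$, the $g_c$, the drives and the parametrization are $C^\infty$. Let*

$$r=\min\Big\{\,\min_c\big(m_c+q_c^\Theta\big),\ \ \min_c\big(m_c+q_c^R\big),\ \ \min_c\,(2m_c+1),\ \min_{c,c'\ \mathrm{noncommuting}}(m_c+m_{c'})\Big\}.\tag{3}$$

*(a) In every network, each spike time is $C^{r-1,1}$ on the whole set where it is finite.*

*(b) This is optimal for every such model. There is a single driven neuron with at most two input spikes, one of whose output spike times is not $r$ times differentiable in an input time.*

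Each term of Eq. (3) belongs to one kind of crossing. An input that precedes an output spike by a short time $h$ supplies a current of order $h^{m-1}$, for a time $h$, to a neuron with sensitivity of order $h^{q}$. Its effect is of order $h^{m+q}$, and the same count applies at the reset. Two inputs in one channel superpose linearly in the current. Their order matters only through the product of two state deflections, each of order $h^m$, acting for a time $h$. This gives $h^{2m+1}$. For noncommuting channels the order already matters at $h^{m_c+m_{c'}}$.

| Neuron and synapse | $m$ | $q^\Theta$ | $q^R$ | $r$ | Spike times |
|---|---|---|---|---|---|
| QIF, exponential currents | 1 | 2 | 2 | 3 | $C^{2,1}$ |
| QIF, alpha currents | 2 | 2 | 2 | 4 | $C^{3,1}$ |
| QIF, exponential conductances | 1 | 1 | 1 | 2 | $C^{1,1}$ |
| $f=1$, $g=\sin2\pi x$, $R=0$, $\Theta=1$, exponential currents | 1 | 1 | 1 | 2 | $C^{1,1}$ |
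| QIF with finite reset, exponential currents | 1 | 2 | 0 | 1 | Lipschitz |

The first row is the model of Ref. [5], with any synaptic time constant. Its loss of the third derivative is visible in a simple example. Without input, a QIF with $V(0)=V_0>1$ fires at $t_0=\ln[V_0/(V_0-1)]$. One input of weight $w$ at time $t_0-h$ moves this spike to

$$t_{\rm sp}=\begin{cases}t_0, & h\le0,\\ t_0-\tfrac13wh^3+O(h^4), & h\ge0.\end{cases}\tag{4}$$

Since $r\le2m+1$, no neuron model covered by Theorem 2 is smoother with exponential synapses than the QIF.

***Pseudodynamics and pseudospikes.*** To learn spikes that are still missing, all $t_{i,n}$ should be finite. Following Ref. [5], we force the neurons to fire after the trial end $T$. We do so, however, with ordinary input spikes, and leave all connections active. Neuron $i$ receives *pacemaker* inputs at the times $T+\nu$, $\nu=0,1,2,\dots$, with weights $(\nu+1)\gamma_i$ and a gain $\gamma_i>0$. Spikes after $T$ are called pseudospikes.

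**Theorem 3.** *Add pacemakers to any network of QIFs with currents $K(t)=e^{-t/\tau_s}$, a $C^\infty$ parametrization and $C^\infty$ drives that are bounded for $t\geq0$. The spikes in $[0,T]$ are unchanged, and every $t_{i,n}$ is finite and $C^{2,1}$ on all of $P$.*

*In a feedforward network one may instead choose the gains layer by layer as $\gamma_i=\exp(\sum_jw_{ij}e^{-t_{j,1}})$, where $j$ runs over the presynaptic neurons and $w_{ij}$ is the weight from $j$ to $i$. The same conclusions hold, and every pseudospike satisfies $\partial t_{i,n}/\partial w_{ij}<0$, even if both neurons are silent during the trial.*

No new type of dynamics is involved. The closed-form event-based solution that Ref. [5] gives for $\tau_s=1/2$ and zero constant drive therefore computes these pseudospikes too.

***Gradient descent learning.*** Take a network as in Theorem 3, with fixed gains and with drives of the form $J_0+J_1e^{-t/\tau_s}$. Let its weights $w$ be learned by minimizing

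$$L(w)=\ell\big(t_{i_1,n_1}(w),\dots,t_{i_k,n_k}(w)\big)+\kappa|w|^2,\tag{5}$$

where $\kappa>0$ and $\ell\ge0$ is real analytic. Squared timing errors and the cross-entropy of first spike times are examples. A finite training set is covered by using one copy of the network per trial, with shared weights.

**Theorem 4.** *For each bounded set $B$ of initial weights there is $\eta_0>0$ with the following property. For $0<\eta<\eta_0$, the iteration $w\mapsto w-\eta\nabla L(w)$ converges from every point of $B$ to a critical point of $L$. For Lebesgue-almost every initial point in $B$, the Hessian at the limit is positive semidefinite.*

The iterates may add, remove and reorder spikes, and the limit may contain simultaneous spikes. Because the Hessian is locally Lipschitz, Newton's method also has its usual quadratic convergence near every nondegenerate minimum.

***Discussion.*** The smoothness of spike times is fixed by the onset of the synaptic kernels, by the zeros of the input sensitivities at threshold and reset, and by whether channels commute. Recurrence, delays and synchrony cost no derivatives. The proof also shows that derivatives up to order $r-1$ can be computed with any order of tied events. Equation (3) further separates two roles: the infinite threshold of the QIF makes its spike times continuous, while with exponential currents the infinite reset is needed to make them differentiable.

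Our method builds on the composition of flows used in Ref. [5], and on the description of event-driven flows as continuous selections of smooth functions [15,16]. Measuring the exchange of two inputs by Lie brackets is standard in geometric control [17]. Theorem 4 combines our regularity result with the arguments of Refs. [10,11,18].

Our bounds are local and do not exclude large derivatives in long trials. Theorem 4 does not assert global optimality. We have not treated infinitesimally short currents, or neurons with several state variables such as the Izhikevich model.

---

# Supplemental Material

## I. Materials and methods

### A. Neuron models

For the QIF, Eq. (2) gives $f(0)=f(1)=1$ and double zeros of $g$ at $0$ and $1$. A finite reset voltage corresponds to $R\in(0,1)$, where $g\neq0$. A conductance with reversal potential $E_c$ has

$$g_c=(E_c-V)\,g=\tfrac{E_c}{\pi^2}\sin^2(\pi x)+\tfrac1\pi\sin(\pi x)\cos(\pi x),$$

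with simple zeros at $0$ and $1$. Here (A2) holds if one of the channels has $E_c>1$.

Next consider $\dot V=H(V)+I$ with threshold $+\infty$ and finite reset. Suppose that $H$ is $C^1$, that $H'$ is bounded on $(-\infty,0]$, and that $H>0$ for large $V$. Suppose also that $\int^\infty dV/H<\infty$ and that $H'/H$ has a finite limit at $+\infty$. The exponential integrate-and-fire neuron satisfies these conditions.

Choose a $C^2$ bijection $\psi:\mathbb R\to(-\infty,0)$ with $\psi'>0$, such that $\psi'=1$ for very negative $V$ and $\psi'=1/H$ for large $V$. In the coordinate $x=\psi(V)$ we have $\Theta=0$, $f=\psi'H$ and $g=\psi'$. Near threshold, $f=1$ and $dg/dx=-H'/H$. Both functions therefore extend to $\mathbb R$ as required by (A1). Since $\psi'$ is integrable at $+\infty$, we have $g(\Theta)=0$, so Theorem 1 applies.

### B. Dynamics for a prescribed order of events

Fix a neuron and a finite list of arrivals. We write $g_a,K_a,m_a,q_a^\Theta,q_a^R$ for the data of the channel of arrival $a$. For a set $A$ of arrivals, define

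$$F_A(t,x)=f(x)+\sum_cJ_c(t)g_c(x)+\sum_{a\in A}w_aK_a(t-s_a)g_a(x).\tag{S1}$$

The terms in $A$ are switched on at all times, including $t<s_a$. Let $\Phi^A_{t\to t'}$ be the flow of $F_A$, without threshold or reset. By (A1) it exists in both time directions and is an increasing diffeomorphism of $\mathbb R$. It is $C^1$ in all its variables, and $C^\infty$ under the hypotheses of Theorem 2.

Consider an interval with start $u$ and end $v$. The state at the start is $R$, except in the first interval, where $u=0$ and the initial state is used. An *order* $\sigma$ is a linear arrangement of the symbols "start", "end" and all arrivals, with start before end.

Let $A_0$ be the set of arrivals listed before the start. Let $a_1,\dots,a_l$ be those listed between start and end, and put $A_j=A_0\cup\{a_1,\dots,a_j\}$. Define

$$X^\sigma=\Phi^{A_l}_{s_{a_l}\to v}\circ\cdots\circ\Phi^{A_1}_{s_{a_1}\to s_{a_2}}\circ\Phi^{A_0}_{u\to s_{a_1}}(x_{\rm start}).\tag{S2}$$

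We regard this as a function of the independent variables $u,v,(s_a),p$. It is as smooth as the flows, whatever the actual order of the times. We call $\sigma$ *admissible* at a point if it lists the times in nondecreasing order. In that case $X^\sigma$ is the value at $v$ of the solution of Eq. (1) without further resets.

All $O(\cdot)$ estimates below are uniform on compact sets of the variables.

## II. Non-disruptive spikes and smooth spike timing

Throughout this section $g_c(\Theta)=0$ for all $c$. By (A2), this implies $f(\Theta)>0$.

### A. Proof overview

Section II B proves continuity by a compactness argument. Sections II C and II D estimate how $X^\sigma$ changes when two neighboring symbols are exchanged. Any reordering of simultaneous events is a sequence of such exchanges, so all admissible orders give the same derivatives up to order $r-1$ (Sec. II E). Section II F shows that smooth pieces with this property fit together to a $C^{r-1,1}$ function. Section II G applies this to the network, where causality makes the equations for the spike times triangular.

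### B. Continuous dependence on the parameters

*Existence and uniqueness.* We construct the dynamics from one network spike to the next. Let $\mathcal N(t)$ count the network spikes in $[0,t]$, and let $N$ be the number of neurons. For $t\le T$ and $p$ in a compact set, all currents are bounded by $C(1+\mathcal N(t))$.

Between two of its spikes, a neuron traverses $[R,\Theta]$, where $f$ and the $g_c$ are bounded. Summing over neurons gives

$$\mathcal N(t)\le N+C'\int_0^t(1+\mathcal N(t'))\,dt'.$$

Gronwall's inequality bounds $\mathcal N(T)$ uniformly. Hence spikes do not accumulate, and the currents are uniformly bounded.

The solution is unique. Up to the first time at which two solutions had different spikes, their currents and hence their states would agree. They would then have the same spikes at that time too.

*One interval.* Start a neuron below threshold with bounded currents and omit the reset. In a neighborhood of $\Theta$ we have $\dot x\ge f(\Theta)/2$. The solution thus meets $\Theta$ at most once, and it is strictly below $\Theta$ before and strictly above afterwards.

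Suppose that start times and start states converge, and that uniformly bounded currents converge in $L^1[0,T]$. By Gronwall's inequality the solutions converge uniformly. Because the crossing is strict, the crossing times, truncated at $T$, converge as well.

*The network.* Let $p_j\to p$. Only boundedly many spikes occur before $T$. Every subsequence therefore has a further subsequence along which all $\min(t_{i,n}(p_j),T)$ converge, say to $\tau_{i,n}$. By dominated convergence, the currents converge in $L^1[0,T]$ to those generated by the $\tau_{i,n}$ at $p$.

Put $\tau_{i,0}=0$. If $\tau_{i,n-1}=T$, then $\tau_{i,n}=T$. Otherwise the one-interval result shows that $\tau_{i,n}$ is the truncated crossing time of the solution started at $\tau_{i,n-1}$ with the limiting currents. The $\tau_{i,n}$ thus describe a solution of the network on $[0,T)$. Uniqueness gives $\tau_{i,n}=\min(t_{i,n}(p),T)$, so the model is non-disruptive.

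### C. Changing input spike order

This subsection assumes $C^\infty$ data. Let $a$ and $b$ be neighbors between start and end, with $a$ first in $\sigma$ and $b$ first in $\sigma'$. The two orders agree otherwise.

Let $A$ be the set of arrivals listed before the pair. Let $z$ be the state obtained by following the common initial part of Eq. (S2) and then $\Phi^A$ up to time $s_b$. Put $h=s_b-s_a$ and $k=m_a+m_b$.

**Lemma 1.** *There is a positive factor $\Xi$, locally bounded above and away from zero, such that*

$$X^{\sigma'}-X^\sigma=\Xi\Big\{(-1)^{m_b}w_aw_b\,[g_b,g_a](z)\,\frac{h^{k}}{k!}+O(h^{k+1})\Big\}.\tag{S3}$$

*If $a$ and $b$ use the same channel, with sensitivity $g$, then*

$$X^{\sigma'}-X^\sigma=\Xi\Big\{(-1)^{m_b}w_aw_b\,\big[g,[g,F_A(s_b,\cdot)]\big](z)\,\frac{h^{k+1}}{(k+1)!}+O(h^{k+2})\Big\}.\tag{S4}$$

*Proof.* Let $\Psi_{\lambda,\mu}$ be the flow from $s_a$ to $s_b$ of

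$$F=F_A+\lambda K_a(t-s_a)g_a+\mu K_b(t-s_b)g_b,$$

and set $Q_{\lambda,\mu}=\Psi_{\lambda,\mu}\circ\Psi_{0,\mu}^{-1}$. The order $\sigma$ produces the state $Q_{w_a,0}(z)$ at time $s_b$. The order $\sigma'$ flows to $z$, then to time $s_a$ with $b$ switched on, and then onward with both inputs switched on. Its last flow passes through $Q_{w_a,w_b}(z)$ at time $s_b$.

From there both orders apply the same increasing diffeomorphism, whose mean derivative is $\Xi$. It remains to expand $Q_{w_a,w_b}(z)-Q_{w_a,0}(z)$.

We have $Q_{0,\mu}=\mathrm{id}$. Variation of constants gives $\partial_\lambda Q=Y(Q)$, where

$$Y(\zeta)=\int_{s_a}^{s_b}K_a(t-s_a)Z(t)\,dt,\qquad Z(t)=\rho(t)g_a(x(t)),\qquad\rho(t)=\exp\int_t^{s_b}\partial_xF(t',x(t'))\,dt'.$$

Here $x(t)$ solves $\dot x=F$ with $x(s_b)=\zeta$. In particular, $Z(s_b)=g_a(\zeta)$ does not depend on $\mu$. Differentiating in time gives

$$\dot Z=\rho\,[F,g_a]=\rho\,[F_A,g_a]+\mu\,\rho\,K_b(t-s_b)[g_b,g_a],\tag{S5}$$

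with the brackets evaluated at $(t,x(t))$.

Write $\pi_j(t)=(t-s_b)^j/j!$. For $t$ between $s_a$ and $s_b$ we have $x=\zeta+O(h)$ and $\rho=1+O(h)$. The variational equation and the definition of $\rho$ give, at fixed $\zeta$,

$$\partial_\mu x=g_b(\zeta)\pi_{m_b}+O(h^{m_b+1}),\qquad\partial_\mu\rho=-g_b'(\zeta)\pi_{m_b}+O(h^{m_b+1}).\tag{S6}$$

Differentiating Eq. (S5) in $\mu$ therefore yields

$$\partial_\mu\dot Z=[g_b,g_a](\zeta)\,\pi_{m_b-1}+O(h^{m_b}).$$

If the channels agree, the last term of Eq. (S5) is absent. With $W=[F_A(s_b,\cdot),g]$, Eq. (S6) then yields

$$\partial_\mu\dot Z=(gW'-g'W)(\zeta)\,\pi_{m_b}+O(h^{m_b+1})=-\big[g,[g,F_A]\big](\zeta)\,\pi_{m_b}+O(h^{m_b+1}).$$

Integrate these expressions from $s_b$ and insert them into $\partial_\mu Y$, using the beta integral

$$\int_{s_a}^{s_b}\frac{(t-s_a)^{m_a-1}}{(m_a-1)!}\,\pi_j(t)\,dt=(-1)^j\frac{h^{m_a+j}}{(m_a+j)!}.$$

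The result is that $\partial_\mu Y(\zeta)$ equals the braces in Eq. (S3), or in Eq. (S4), with $\zeta$ in place of $z$ and without the factor $w_aw_b$. Finally,

$$\partial_\lambda(\partial_\mu Q)=(\partial_\mu Y)(Q)+(\partial_\zeta Y)(Q)\,\partial_\mu Q,\qquad\partial_\mu Q|_{\lambda=0}=0,$$

where $Q=z+O(h)$ and $\partial_\zeta Y=O(h)$. Integrating over $\lambda$ from $0$ to $w_a$ and over $\mu$ from $0$ to $w_b$ proves both expansions. ∎

### D. Changing input and output spike order

Let $x_0$ and $x_1$ solve the equations with right-hand sides $F_A$ and $F_{A\cup\{a\}}$, and let them agree at time $t_1$. Their difference $D=x_1-x_0$ obeys

$$\dot D=\beta(t)D+w_aK_a(t-s_a)g_a(x_0)$$

with a bounded coefficient $\beta$. Hence

$$D(t_2)=w_a\int_{t_1}^{t_2}\big(1+O(|t_2-t_1|)\big)K_a(t-s_a)\,g_a(x_0(t))\,dt.\tag{S7}$$

**Lemma 2.** *(a) Suppose $\sigma$ and $\sigma'$ differ by exchanging an arrival $a$ with the neighboring end symbol, which comes first in $\sigma'$. If $g_a(x)=O(|x-\Theta|^q)$, then*

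$$X^\sigma-X^{\sigma'}=O\Big(|v-s_a|^{m_a}\big(|v-s_a|+|X^{\sigma'}-\Theta|\big)^q\Big).$$

*(b) Suppose they differ by exchanging $a$ with a neighboring start symbol that represents a reset. If $g_a(x)=O(|x-R|^q)$, then $X^\sigma-X^{\sigma'}=O(|u-s_a|^{m_a+q})$.*

*Proof.* For (a), use Eq. (S7) with $t_1=s_a$ and $t_2=v$. Then $x_1(v)=X^\sigma$ and $x_0(v)=X^{\sigma'}$. Along the integration path, $x_0(t)=X^{\sigma'}+O(|v-s_a|)$.

For (b), use $t_1=u$ and $t_2=s_a$, with $x_0(u)=x_1(u)=R$. Along the path, $x_0(t)=R+O(|u-s_a|)$. From time $s_a$ onward, both orders apply the same locally Lipschitz map. ∎

This lemma needs only $C^1$ data, for which (a) always applies with $q=1$.

### E. Changing the order of many simultaneous events

Consider a point $(u,v,(s_a),p)$ that describes an actual interval ending in a spike. At this point, $X^\sigma=\Theta$ for every admissible order.

**Lemma 3.** *(a) Under the hypotheses of Theorem 2, all admissible $X^\sigma$ have the same derivatives up to order $r-1$ at this point.*

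*(b) With $C^1$ data, every admissible $X^\sigma$ satisfies $\partial_vX^\sigma=f(\Theta)$ at this point, and $\partial_{s_a}X^\sigma=0$ whenever $s_a\ge v$.*

*Proof.* (a) Two admissible orders are joined by a chain of exchanges of neighbors with equal times, and every order in the chain is admissible. Start and end are never exchanged, since $u<v$. The start of the first interval is never exchanged either, since all arrival times are positive.

Let $\epsilon$ denote the distance from the given point. It suffices to show that each exchange changes $X^\sigma$ by $O(\epsilon^r)$.

- Exchanging two arrivals that are both before the start, or both after the end, changes nothing.
- An exchange with the end or the start is covered by Lemma 2, because $r\le m_a+q_a^\Theta$ and $r\le m_a+q_a^R$.
- Exchanging two noncommuting arrivals gives $O(\epsilon^{m_a+m_b})$ by Eq. (S3), and $m_a+m_b\ge r$.
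- Suppose two arrivals commute, which includes the case of a common channel. At the given point $z$ is the actual state, so $z\le\Theta$ and $[g_b,g_a](z)=0$. Nearby this bracket is $O(\epsilon)$. Equation (S3) then gives $O(\epsilon^{m_a+m_b+1})$, and $m_a+m_b+1\ge2\min(m_a,m_b)+1\ge r$.

(b) Move the end symbol ahead of all arrivals with $s_a=v$. By Lemma 2(a), each such exchange changes $X^\sigma$ by $O(\epsilon^2)$ and so preserves its first derivatives. In the resulting order, no arrival with $s_a\ge v$ enters Eq. (S2). Moreover $\partial_vX^\sigma=F_{A_l}(v,\Theta)=f(\Theta)$. ∎

### F. Joining smooth pieces

**Lemma 4.** *Let an open ball $U$ be covered by finitely many relatively closed sets $U_\sigma$. Let $y^\sigma\in C^r(U)$, with $r\ge1$. Suppose that $y^\sigma$ and $y^{\sigma'}$ have the same derivatives of orders $0,\dots,r-1$ at each point of $U_\sigma\cap U_{\sigma'}$. Then the function $y$ that equals $y^\sigma$ on $U_\sigma$ is $C^{r-1,1}$, and its derivatives up to order $r-1$ are those of $y^\sigma$ on $U_\sigma$.*

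*Proof.* For $j\le r-1$, set $y_j=D^jy^\sigma$ on $U_\sigma$. Each $p\in U$ has a neighborhood that meets only those $U_\sigma$ which contain $p$. Any sufficiently close $p'$ thus shares one of the finitely many pieces with $p$. For $j\le r-2$ this gives

$$y_j(p')=y_j(p)+y_{j+1}(p)(p'-p)+o(|p'-p|),$$

so $y_j=D^jy$ for all $j\le r-1$.

On a smaller closed ball, let $M$ bound all $D^ry^\sigma$. The same observation gives $|y_{r-1}(p')-y_{r-1}(p)|\le M|p'-p|$ for all $p'$ close enough to $p$. In particular $y_{r-1}$ is continuous. On a segment, consider the farthest point at which this inequality holds relative to the initial point. By the local inequality it must be the final point. Hence $y_{r-1}$ is $M$-Lipschitz on the smaller ball. ∎

### G. Smooth dependence in recurrent networks

We prove Theorem 2(a). Replacing $r$ by $1$ and $C^\infty$ by $C^1$ in the argument proves the Lipschitz claim of Theorem 1.

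Fix $p_0$ and a finite spike time. Choose a later time $T'$ at which no neuron spikes for $p=p_0$. By Sec. II B, there is a ball $U$ around $p_0$ on which the set $S$ of labels $e=(i,n)$ with $t_e<T'$ is constant and finite. The vector $\mathbf t(p)=(t_e(p))_{e\in S}$ is continuous on $U$.

For $e=(i,n)$, consider the interval with $u=t_{i,n-1}$ and $v=t_{i,n}$, where $t_{i,0}=0$. List all arrivals at neuron $i$ that stem from external spikes or from spikes in $S$. A *schedule* $\sigma=(\sigma_e)_{e\in S}$ assigns an order to each interval. Treating $\mathbf t$ as an independent variable, define the $C^\infty$ map

$$G^\sigma(\mathbf t,p)=\big(X^{\sigma_e}-\Theta\big)_{e\in S}.$$

Let $U_\sigma$ be the set of $p\in U$ for which all $\sigma_e$ are admissible at $(\mathbf t(p),p)$. These finitely many sets are relatively closed and cover $U$, and

$$G^\sigma(\mathbf t(p),p)=0\qquad\text{for }p\in U_\sigma.$$

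After shrinking $U$, every nonempty $U_\sigma$ contains $p_0$. We keep only these schedules.

Sort $S$ by the spike times at $p_0$. The component $G_e^\sigma$ depends on $\mathbf t$ through its start, its end and its arrivals. The start is strictly earlier than $t_e$. A spike $e'$ with $t_{e'}\ge t_e$ causes only arrivals with $s_a\ge t_e$. Lemma 3(b) therefore gives, at $(\mathbf t(p_0),p_0)$,

$$\frac{\partial G_e^\sigma}{\partial t_{e'}}=f(\Theta)\,\delta_{ee'}\qquad\text{whenever }t_{e'}\ge t_e.$$

This includes simultaneous spikes and self-connections without delay. The Jacobian $\partial_{\mathbf t}G^\sigma$ is thus triangular with nonzero diagonal.

The implicit function theorem provides a locally unique $C^\infty$ solution $\mathbf t^\sigma(p)$ of $G^\sigma=0$. Shrink $U$ so that these solutions are defined on $U$, with invertible Jacobians. By continuity of $\mathbf t(p)$ and local uniqueness, we may also assume $\mathbf t=\mathbf t^\sigma$ on $U_\sigma$.

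Let $p\in U_\sigma\cap U_{\sigma'}$. By Lemma 3(a), $G^\sigma$ and $G^{\sigma'}$ have the same derivatives up to order $r-1$ at $(\mathbf t(p),p)$. Implicit differentiation shows that $\mathbf t^\sigma$ and $\mathbf t^{\sigma'}$ have the same derivatives up to that order at $p$. For $r=1$ this only says that their values agree, which holds by construction. Lemma 4 now shows that $\mathbf t$ is $C^{r-1,1}$ on $U$. ∎

## III. Optimality

### A. Disruptive spikes

Suppose $g_c(\Theta)\ne0$. Put $x_*(t)=\Theta-\varepsilon(t-T/2)^2$, with $\varepsilon>0$ so small that $g_c(x_*(t))\ne0$ on $[0,T]$. Drive one neuron with $J_c=(\dot x_*-f(x_*))/g_c(x_*)$ and give it no other input.

Started at $x_*(0)$, the neuron spikes at $T/2$. Started at any lower state, it stays strictly below $x_*$, by uniqueness of solutions, and does not spike in $[0,T]$. This completes the proof of Theorem 1. ∎

### B. Failure of the $r$th derivative

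We prove Theorem 2(b). In each example below, an input time depends linearly on a scalar $h$. An output spike time equals a smooth function $t^\sigma(h)$ for $h\ge0$ and another, $t^{\sigma'}(h)$, for $h\le0$. It suffices to show

$$t^\sigma-t^{\sigma'}=Ch^r+o(h^r)\quad\text{with }C\neq0,$$

since the one-sided $r$th derivatives then differ. By the mean value theorem and Lemma 3(b),

$$t^\sigma-t^{\sigma'}=-\frac{1+o(1)}{f(\Theta)}\,\big(X^\sigma-X^{\sigma'}\big)\Big|_{v=t^{\sigma'}}.\tag{S8}$$

*Choice of the drive.* By (A2) and compactness, $f+\Lambda\sum_cg_c^2$ is positive on any given compact subset of $(-\infty,\Theta]$ once $\Lambda$ is large. In particular, for each $z\le\Theta$ there are constants $J_c^0$ such that $F^0=f+\sum_cJ_c^0g_c$ is positive at $z$.

Given such constants and $z<\Theta$, choose a smooth $0\le\chi\le1$ that is supported where $F^0>0$ and has $\chi(z)=1$. The feedback

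$$J_c=\chi(x)J_c^0+(1-\chi(x))\Lambda g_c(x)$$

makes the velocity positive on $[z-1,\Theta]$. Evaluating it along the resulting trajectory gives a smooth drive $J_c(t)$, which we extend smoothly to all times. Under this drive, the neuron passes $z$ at a moment when $J=J^0$ and then fires.

*Threshold.* Suppose $r=m+q$ with $m=m_c$ and $q=q_c^\Theta$. Start an undriven neuron so close to $\Theta$ that it fires, at a time $t_0$. Add an input of weight $w\ne0$ in channel $c$ at time $t_0-h$.

Then $t^{\sigma'}=t_0$. In Eq. (S7) we have $x_0(t)-\Theta=f(\Theta)(t-t_0)+O(h^2)$. The beta integral and Eq. (S8) give

$$t^\sigma-t_0=-\frac{w}{f(\Theta)}\,g_c^{(q)}(\Theta)\,(-f(\Theta))^q\,\frac{h^r}{r!}+o(h^r),$$

with a nonzero coefficient. For the QIF this is Eq. (4).

*Reset.* Suppose the preceding case does not apply, and $r=m+q$ with $m=m_c$ and $q=q_c^R$. Choose a drive that leads from $R$, at a time $t_0$ and with initial velocity $F^0(R)>0$, to a later spike. Solve Eq. (1) backward from $\Theta$ at $t_0$ for a short time, and take the result as the initial state and time origin. The neuron then has its first spike at $t_0$ and fires again.

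Add an input of weight $w\neq0$ in channel $c$ at $t_0+h$. For $h\ge0$ the first spike is unaffected. For $h\le0$ it moves by $O(h^{r+1})$, by Lemma 2(a) and $m+q_c^\Theta>r$. To order $h^r$ we may therefore put $u=t_0$ in the second interval. There, Eq. (S7) gives the state difference

$$D(t_0+h)=(-1)^{m-1}w\,g_c^{(q)}(R)\,F^0(R)^q\,\frac{h^r}{r!}+O(h^{r+1}).$$

The remaining flow has positive derivative. By Eq. (S8), the second spike time has the required singularity.

*Two noncommuting inputs.* Suppose $r=m_c+m_{c'}$ and $[g_c,g_{c'}](z)\neq0$ for some $z<\Theta$. Drive the neuron through $z$ at a time $s_b$, starting shortly before, and on to a spike. Add inputs in the two channels at $s_b-h$ and $s_b$. Their weights are nonzero and so small that the spike persists (Sec. II B). Equations (S3) and (S8) give the claim.

*Two inputs in one channel.* Suppose $r=2m_c+1$, and write $g=g_c$. We use the previous construction with Eq. (S4). It remains to find $z<\Theta$ and constants $J^0$ such that

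$$F^0(z)>0\qquad\text{and}\qquad[g,[g,F^0]](z)\ne0.$$

By (A1) and $g(\Theta)=0$, there is an interval $(x_1,x_2)$ with $x_2\le\Theta$ on which $g\neq0$, and with $g(x_2)=0$. Choose $J^0$ with $F^0(x_2)>0$, and increase $x_1$ so that $F^0>0$ on $[x_1,x_2]$.

In the coordinate $V=\int dx/g$, the equation $\dot x=F^0(x)$ becomes $\dot V=H(V)$, where

$$H=\frac{F^0}{g},\qquad\frac{d^2H}{dV^2}=\frac{[g,[g,F^0]]}{g}.$$

The solution reaches $x_2$ in finite time. Since $g$ is Lipschitz and $g(x_2)=0$, this means that $|V|\to\infty$ in finite time. That is impossible if $H$ is affine. Hence the double bracket is nonzero at some $z\in(x_1,x_2)$. ∎

## IV. Existence and smoothness of pseudospikes

We prove Theorem 3. Inputs at times $\ge T$ do not change the spikes in $[0,T]$. Only finitely many pacemaker inputs act before any given time, so Theorems 1 and 2 apply, with the gains regarded as additional parameters. It remains to show that every neuron fires infinitely often.

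Fix the parameters and put

$$M(t)=\max\Big\{1,\ \sup_{0\le t'\le t}\max_i|I_i(t')|\Big\}.$$

On $[0,t]$ we have $\dot V\le(V-\frac12)^2+M(t)$. Two spikes of one neuron in this interval are thus at least $\pi/\sqrt{M(t)}$ apart. Sum the resulting geometric series and use $1/(1-e^{-y})\le1+1/y$. A connection of weight $w$ then contributes a current of absolute value at most

$$|w|\big(1+\tau_s\sqrt{M(t)}/\pi\big).$$

Hence, on $[0,t]$, all currents other than the pacemaker's sum to at most $C\sqrt{M(t)}$ in absolute value.

For $t\ge T$, the pacemaker current of neuron $i$ lies between $\gamma_ie^{-1/\tau_s}(t-T)$ and $C(1+t)$. The upper bound gives $M\le C(1+t)+C\sqrt M$, so $M(t)=O(t)$. The lower bound then gives

$$I_i(t)\ge\gamma_ie^{-1/\tau_s}(t-T)-O(\sqrt t)\longrightarrow\infty.$$

Once $I_i\ge5/4$, we have $\dot V\ge(V-\frac12)^2+1$, and the neuron fires in every interval of length $\pi$. All spike times are therefore finite, and they are $C^{2,1}$ by Theorem 2.

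In a feedforward network, each proposed gain is a smooth positive function of weights and of spike times in earlier layers. Compositions of $C^{2,1}$ maps are $C^{2,1}$, so induction over the layers preserves the regularity.

For the sign of the derivative, note that Eq. (2) is periodic. We may thus omit the resets and characterize the $n$th spike by $x_i(t_{i,n})=n$, where the slope is $1$. The presynaptic spike times do not depend on $w_{ij}$. The variational equation gives

$$\frac{\partial t_{i,n}}{\partial w_{ij}}=-\int_0^{t_{i,n}}\exp\Big(\int_t^{t_{i,n}}\big(f'(x_i)+g'(x_i)I_i\big)\,dt'\Big)\,g(x_i(t))\,\frac{\partial I_i(t)}{\partial w_{ij}}\,dt.$$

Here $g(x_i)>0$ except at spikes. The derivative $\partial I_i/\partial w_{ij}$ is the sum of a nonnegative synaptic term and $e^{-t_{j,1}}$ times the pacemaker current. It is therefore nonnegative, and positive for $t>T$. Hence $\partial t_{i,n}/\partial w_{ij}<0$ whenever $t_{i,n}>T$. ∎

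## V. Convergence of gradient descent

We prove Theorem 4, using two classical results.

- **Łojasiewicz inequality** [19]. If $y$ is real analytic near $w_*$, there are $\theta\in(0,1)$ and $C>0$ such that $|y-y(w_*)|^\theta\le C|\nabla y|$ near $w_*$.
- **Center-stable manifold theorem** ([20], Thm. III.7). Let a $C^1$ local diffeomorphism have a fixed point at which its derivative has an eigenvalue of modulus greater than $1$. Then this point has a neighborhood such that all points whose forward orbits stay in it lie in an embedded disc of positive codimension, a Lebesgue null set.

*Descent.* By Theorem 3, $L$ is $C^{2,1}$. The set $\mathcal S=\{L\le\sup_BL\}$ is compact because $L\ge\kappa|w|^2$. Let $B'$ be an open ball containing all points within distance $1$ of $\mathcal S$. Let $M$ bound $|\nabla L|$ and $\|\nabla^2L\|$ on $B'$, and put $\eta_0=1/M$.

For $\eta<\eta_0$, a step from $\mathcal S$ has length less than $1$. Taylor's formula therefore gives

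$$L(w_{j+1})\le L(w_j)-\tfrac\eta2|\nabla L(w_j)|^2.\tag{S9}$$

The iterates stay in $\mathcal S$, and $\nabla L(w_j)\to0$.

*Convergence.* Let $w_*$ be an accumulation point. The right-hand sides (S1) are now analytic in all variables. So are their flows, and so are the implicit functions $\mathbf t^\sigma$ of Sec. II G.

Near $w_*$, the loss is thus composed of finitely many analytic functions $L^\sigma$. Each has $L^\sigma(w_*)=L(w_*)$, and by Lemma 4 we have $L=L^\sigma$ and $\nabla L=\nabla L^\sigma$ on $U_\sigma$. Taking the largest exponent and constant over the pieces shows that $L$ itself satisfies the Łojasiewicz inequality near $w_*$.

We conclude as in Ref. [18]. The numbers $\Delta_j=L(w_j)-L(w_*)$ decrease to $0$. If one of them vanishes, the iteration is stationary from then on, by Eq. (S9). Otherwise, concavity and Eq. (S9) give, whenever $w_j$ is near $w_*$,

$$\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta}\ge(1-\theta)\Delta_j^{-\theta}(\Delta_j-\Delta_{j+1})\ge\frac{1-\theta}{2C}\,|w_{j+1}-w_j|.$$

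Sum this from an index at which $w_j$ is sufficiently close to $w_*$ and $\Delta_j$ is sufficiently small. The iterates then never leave the neighborhood, and their path has finite length. Hence $w_j\to w_*$, and $\nabla L(w_*)=0$.

*Saddles.* We follow Refs. [10,11]. The map $\Gamma(w)=w-\eta\nabla L(w)$ is $C^1$ on $B'$, and its derivative is invertible because $\eta M<1$. At a critical point whose Hessian has a negative eigenvalue, $D\Gamma$ has an eigenvalue greater than $1$.

Countably many of the neighborhoods from the center-stable manifold theorem cover these points in $\mathcal S$. An orbit that converges to one of them eventually stays in one such neighborhood, and so lies in the associated null set. Preimages of null sets under a $C^1$ local diffeomorphism are null. The initial points of all these orbits therefore form a null set. ∎
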